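\documentclass{amsart}
\usepackage{amsthm,amsmath,amsfonts}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{defn}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}
\numberwithin{equation}{section}

\def\R{\mathbb{R}}
\def\E{\mathbb{E}}
\def\F{\mathcal{F}}
\def\cE{\mathcal{E}}
\def\cH{\mathcal{H}}
\def\cJ{\mathcal{J}}
\def\cS{\mathcal{S}}
\def\cC{\mathcal{C}}
\def\y{\mathbf{y}}
\def\les{\leq_\Sigma}
\def\vol{{\rm vol}}
\def\vr{{\rm v}}
\def\tr{{\rm tr}}

\title[Jensen's inequality for sums of squares]{Convexity and Jensen's inequality for sums of squares in many variables}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
Lasserre proved that SOS-convex polynomials satisfy Jensen's inequality for all normalized linear functionals that are nonnegative on squares. We ask how large the class of {\it all} forms with this Jensen property is. Such a form must be a sum of squares (SOS), and we show that this is asymptotically the only obstruction: in every fixed degree $2d\geq4$, the ratio of the volume radii of the Jensen cone and the SOS cone tends to $1$ as the number of variables grows. For the SOS-convex cone the ratio is at most $8/9+o(1)$, so SOS-convexity accounts for an exponentially small fraction of the forms that satisfy the inequality. We also prove that almost all quartic sums of squares in many variables are convex. Finally, we determine the degrees and dimensions in which the Jensen property is equivalent to SOS-convexity.
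\end{abstract}

\maketitle

\section{Introduction}

\subsection*{Motivation}
A polynomial $f$ is SOS-convex if its Hessian is a sum of squares (SOS) matrix, a notion due to Helton and Nie \cite{HN}. Lasserre \cite[Theor. 2.6]{L} showed that such a polynomial satisfies
\begin{equation}\label{jensen}
L(f)\,\geq\,f(L(X))
\end{equation}
for every linear functional $L$ with $L(1)=1$ that is nonnegative on squares. Let us call this the {\it Jensen property} of $f$.

It is this property that makes the moment relaxation of \cite[Theor. 3.3]{L} exact. Indeed, suppose that $f$ and all $-g_j$ have it. If $L(g_j)\geq0$ for all $j$, then the point $x=L(X)$ satisfies $g_j(x)\geq0$ and $f(x)\leq L(f)$. So one semidefinite program minimizes $f$ on $\{x: g_j(x)\geq0\ \forall j\}$.

The paper \cite{L} ends by asking for the size of the SOS-convex class. We ask for the size of the class defined by (\ref{jensen}) itself: {\it how many polynomials have the Jensen property, and how many of them does SOS-convexity explain?}

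\subsection*{Background}
I. A form with the Jensen property is both convex and SOS. Blekherman \cite{B1,B2} measured these two cones by the volume radius of a base, in fixed degree $2d\geq4$ and as the number $n$ of variables grows. Convex forms are comparable in size to nonnegative forms, whereas sums of squares are smaller by a power of $n$. Hence most convex forms are not SOS; see Saunderson \cite{S} for an explicit one and El Khadir \cite{EK} for small $n$. These estimates hold up to constant factors and treat the two cones separately. We are not aware of earlier results on the proportion of sums of squares that are convex, SOS-convex, or have the Jensen property.

II. The proof of (\ref{jensen}) uses that $f(X)-f(z)-\langle\nabla f(z),X-z\rangle$ is SOS in $X$ for each fixed $z$ \cite[Lemma 8]{HN}. A similar pointwise condition on Lagrangians appears in \cite{L2}. Ahmadi and Parrilo \cite{AP} proved that this remainder is SOS {\it jointly} in $(X,z)$ exactly when $f$ is SOS-convex, and in \cite{AP,ABP} all cases where convexity implies SOS-convexity are found. Versions of these sufficient conditions relative to a semi-algebraic set are studied by Nie \cite{N} and by Dura\v{s}inovi\'c and Lasserre \cite{DL}. Recently Cartis and Zhu \cite{CZ} showed that the remainder of $\Vert X\Vert^{2d}$ at $z\neq0$ has a positive definite Gram matrix, and used this margin to absorb terms of lower degree. We also absorb terms into this remainder, but we need constants that do not depend on $n$.

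\subsection*{Contribution}
Our main results are about I. Let $\cS\subseteq\cJ\subseteq\Sigma$ be the cones of forms of degree $2d\geq4$ that are SOS-convex, have the Jensen property, and are SOS. Let $\vr$ denote the volume of the base to the power $1/N$, where $N$ is its dimension. We prove the following as $n\to\infty$.

(i) $\vr(\cJ)/\vr(\Sigma)\to1$ (Theorem \ref{th-main}). Thus the size of $\cJ$ is identified with no loss of a constant factor.

(ii) $\limsup\vr(\cS)/\vr(\cJ)\leq\frac12\bigl(\frac{2d}{2d-1}\bigr)^d\leq\frac89$ (Theorem \ref{th-sosconvex}). So at most a fraction $(8/9+o(1))^N$ of the forms with the Jensen property are SOS-convex.

(iii) A uniformly random SOS quartic form $f$ with mean $1$ on the sphere is convex with probability tending to $1$. Moreover $f+n^{-1/5}\Vert X\Vert^4$ has the Jensen property, while $f+\frac19\Vert X\Vert^4$ is still not SOS-convex. In higher degree the same holds on the harmonic section of the base (Theorem \ref{th-typical}).

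The reason for (i) is that the Jensen property tests one direction $z$ at a time. On $z^\perp$ one only needs $f$ to be SOS. The other terms of $f$ involve derivatives along $z$, and for a typical form these are close to the derivatives of $\Vert X\Vert^{2d}$.

Regarding II, we complement this with a result for fixed $n$. An SOS-convex polynomial in the interior of the convex cone is always in the interior of the Jensen cone. Hence the converse of Lasserre's theorem holds only in Hilbert's cases (Theorem \ref{th-fixed}).

\section{Notation, definitions and preliminary facts}

Throughout, $d\geq2$ is fixed and $C$ denotes positive constants that depend only on $d$ and may change from line to line. Except in Section \ref{sec-fixed} we take $n\geq3$. With $X=(X_1,\ldots,X_n)$, let $\R[X]_{2d}$ be the space of polynomials of degree at most $2d$, let $\F_k$ be the space of forms of degree $k$, and let $\cH_k\subseteq\F_k$ consist of the harmonic forms. Put
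\[\rho:=\Vert X\Vert^{2d},\qquad D_zf:=f-f(z)-\langle\nabla f(z),X-z\rangle .\]
We write $p\les q$ when $q-p$ is SOS. Recall that the SOS cone in $\R[X]_{2d}$ is closed, and that nonnegative univariate polynomials and nonnegative binary forms are SOS. For a matrix, $\Vert\cdot\Vert$ is the operator norm and $\Vert\cdot\Vert_F$ the Frobenius norm.

\subsection{The Jensen property}

\begin{defn}
A polynomial $f\in\R[X]_{2d}$ has the Jensen property if (\ref{jensen}) holds for every linear $L:\R[X]_{2d}\to\R$ with $L(1)=1$ and $L(q^2)\geq0$ for all $q\in\R[X]_d$. Here $L(X):=(L(X_1),\ldots,L(X_n))$.
\end{defn}

In the notation of \cite{L} these are the functionals $L_\y$ with $y_0=1$ and $M_d(\y)\succeq0$. As (\ref{jensen}) is linear in $f$, it defines a closed convex cone.

\begin{lemma}\label{lem-dual}
A polynomial $f\in\R[X]_{2d}$ has the Jensen property if and only if $D_zf$ is SOS for every $z\in\R^n$. In that case $f$ is convex. If $f\in\F_{2d}$, it is enough to test unit vectors $z$, and then $f$ is itself SOS.
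\end{lemma}
\begin{proof}
If all $D_zf$ are SOS, apply $L$ to $D_zf$ with $z=L(X)$, as in \cite{L}. Conversely, let $f$ have the Jensen property. Measures with two atoms show that $f$ is convex, so $D_zf\geq0$. Affine terms do not affect (\ref{jensen}), and so $L(D_zf)\geq(D_zf)(L(X))\geq0$ for all admissible $L$. Every functional $L$ that is nonnegative on squares is a limit of positive multiples of admissible ones, namely of $L+\epsilon\delta_0$. By duality $D_zf$ is SOS.

For a form, $(D_{tz}f)(X)=t^{2d}(D_zf)(X/t)$ when $t>0$, and $D_{tz}f\to D_0f=f$ as $t\to0$.
\end{proof}

\subsection{Cones of forms and their size}
Let $\cS,\cJ,\cC,\Sigma\subset\F_{2d}$ be the cones of forms that are SOS-convex, have the Jensen property, are convex, and are SOS. By \cite[Theor. 2.6]{L} and Lemma \ref{lem-dual},
\[\rho\in\cS\subseteq\cJ\subseteq\cC\cap\Sigma .\]
Let $\sigma$ be the uniform probability measure on the unit sphere. As in \cite{B1}, for each of these cones $\mathcal K$ put
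\[\cE:=\Bigl\{p\in\F_{2d}:\int p\,d\sigma=0\Bigr\},\qquad
\widehat{\mathcal K}:=\{p\in\cE:\rho+p\in\mathcal K\},\]
and $\vr(\mathcal K):=\vol(\widehat{\mathcal K})^{1/N}$, where $N:=\dim\cE$. The sets $\widehat{\mathcal K}$ are compact, convex and $O(n)$-invariant.

We identify forms with symmetric tensors, which gives $\F_k$ an invariant inner product $\langle\cdot,\cdot\rangle$. The decomposition
\begin{equation}\label{harm}
\F_{2d}=\bigoplus_{j=0}^d\Vert X\Vert^{2j}\,\cH_{2d-2j}
\end{equation}
is orthogonal, and its summands are absolutely irreducible and pairwise non-isomorphic $O(n)$-modules. Those with $j<d$ add up to $\cE$. Both $N$ and $\dim\cH_{2d}$ are equivalent to $n^{2d}/(2d)!$ as $n\to\infty$.

\subsection{Gaussian and log-concave vectors}
Let $\Gamma_k\in(\R^n)^{\otimes k}$ have independent standard normal entries. Then $G_k:=\langle\Gamma_k,X^{\otimes k}\rangle$ is the standard Gaussian vector of $\F_k$. We use the following known facts, in which $G$ is a standard Gaussian vector of $\R^r$, $r\geq2$, and $c$ is an absolute constant.

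(F1) An $a\times b$ matrix $A$ with independent standard normal entries satisfies $\E\Vert A\Vert\leq\sqrt a+\sqrt b$. If $\phi_1,\ldots,\phi_l$ are $1$-Lipschitz, then by Gaussian concentration $\E\max_i\phi_i(G)\leq\max_i\E\,\phi_i(G)+\sqrt{2\log l}$.

(F2) \cite[Theor. 4.1.1]{T} A centered $a\times b$ matrix $W$ with jointly Gaussian entries satisfies
\[\E\Vert W\Vert\leq\sqrt{2\log(a+b)}\;\max\bigl(\Vert\E WW^T\Vert,\Vert\E W^TW\Vert\bigr)^{1/2}.\]

(F3) (Sudakov's inequality and its dual \cite[\S3.3]{LT}.) Let $K\subset\R^r$ be compact with $\E\max_{p\in K}\langle G,p\rangle\leq w$, and let $\nu$ be a norm with $\E\,\nu(G)\leq a$. Then $K$ is covered by at most $\exp(cw^2/R^2)$ Euclidean balls of radius $R$, and each such ball is covered by at most $\exp(cR^2a^2/\delta^2)$ balls of radius $\delta$ for $\nu$.

(F4) Let $Z$ be a centered log-concave vector in $\R^r$ with identity covariance. Its density is at most $(c\sqrt{\log r})^r$ (Klartag \cite{K}). For every norm $\nu$ one has $\E\,\nu(Z)\leq c(\log 2r)^c\,\E\,\nu(G)$ (Eldan and Lehec \cite{EL}, combined with the thin-shell bound of \cite{K}).

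Fact (F4) is needed only for Theorem \ref{th-typical}.

\section{From sums of squares to Jensen's inequality}

\subsection{A deterministic criterion}
For $q\in\F_k$ let
\[\Vert q\Vert_\Sigma:=\min\bigl\{t\geq0:\ \pm q\les t\,\bigl(\Vert X\Vert^{2\lfloor k/2\rfloor}+\Vert X\Vert^{2\lceil k/2\rceil}\bigr)\bigr\}.\]
For any matrix $M$, the quadratic forms $\frac12\Vert M\Vert(\Vert u\Vert^2+\Vert v\Vert^2)\pm u^TMv$ are nonnegative, hence SOS. Therefore
\begin{equation}\label{flat}
q=(X^{\otimes\lfloor k/2\rfloor})^TM\,X^{\otimes\lceil k/2\rceil}\quad\Longrightarrow\quad\Vert q\Vert_\Sigma\leq\tfrac12\Vert M\Vert .
\end{equation}
In particular $\Vert\cdot\Vert_\Sigma$ is finite, and it is an $O(n)$-invariant norm. So is
\[\nu(p):=\sum_{j=1}^{2d}\ \max_{\Vert z\Vert=1}\Vert\partial_z^jp\Vert_\Sigma,\qquad p\in\F_{2d},\]
where $\partial_z$ is the derivative in the direction $z$. It is essential that the term $j=0$ is left out.

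\begin{theorem}\label{th-crit}
There is a constant $C_0$, depending only on $d$, such that for all $p\in\F_{2d}$ and all $t\geq C_0\,\nu(p)$:

{\rm (a)} $t\rho+p$ is convex.

{\rm (b)} If $\rho+p$ is SOS, then $(1+t)\rho+p$ has the Jensen property.
\end{theorem}
\begin{proof}
Fix a unit vector $z$ and write $\nu=\nu(p)$. After a rotation, $z=(1,0,\ldots,0)$ and $X=(S,Y)$ with $Y=(Y_1,\ldots,Y_{n-1})$. Expand
\[p=\sum_{k=0}^{2d}S^{2d-k}p_k(Y),\qquad p_k(Y)=\frac{(\partial_z^{2d-k}p)(0,Y)}{(2d-k)!}.\]
Restriction preserves sums of squares, so $\Vert p_k\Vert_\Sigma\leq\nu$ for $k<2d$. The polynomials
\[\theta:=S^{2d}-1-2d(S-1),\qquad\omega_j:=S^{2d-2j}\Vert Y\Vert^{2j}\quad(1\leq j\leq d)\]
are SOS, and
\begin{align}
D_z\rho&=\theta+\sum_{j=1}^d\binom dj\omega_j,\label{Drho}\\
D_zp-p_{2d}&=p_0\,\theta+(S^{2d-1}-1)\,p_1+\sum_{k=2}^{2d-1}S^{2d-k}p_k.\label{Dp}
\end{align}
We claim that
\begin{equation}\label{claim}
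\pm(D_zp-p_{2d})\les C_0\,\nu\,D_z\rho,
\end{equation}
and we check this for each term of (\ref{Dp}).

For $k=0$ it suffices to note that $|p_0|\leq2\nu$. For $k=2j$ with $1\leq j<d$, we have $\pm S^{2d-k}p_k\les2\nu\,\omega_j$. For $k=2j+1$ with $1\leq j<d$, homogenizing the bound $\Vert p_k\Vert_\Sigma\leq\nu$ gives $\pm Sp_k\les\nu(S^2\Vert Y\Vert^{2j}+\Vert Y\Vert^{2j+2})$. Multiplying by the square $S^{2d-2j-2}$ yields $\pm S^{2d-k}p_k\les\nu(\omega_j+\omega_{j+1})$.

There remains $k=1$. After rotating $Y$ we have $p_1=\gamma Y_1$ with $|\gamma|\leq2\nu$. The polynomial $\theta$ has degree $2d$ and its only real zero is a double zero at $1$. Hence
\begin{equation}\label{uni}
(S-1)^{2d}+(S^d-1)^2+(S^{d-1}-1)^2\les C\,\theta .
\end{equation}
Next, $1\les C(S^{2d-2}+(S-1)^{2d-2})$, and the binary form $U^{2d}+Y_1^{2d}-U^{2d-2}Y_1^2$ is nonnegative, hence SOS. Taking $U=S-1$,
\begin{equation}\label{y1}
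Y_1^2\les C\bigl(\omega_1+(S-1)^{2d}+\omega_d\bigr)\les C\,D_z\rho .
\end{equation}
Now write
\[(S^{2d-1}-1)Y_1=(S^d-1)\cdot S^{d-1}Y_1+(S^{d-1}-1)\cdot Y_1\]
and apply $\pm2uv\les u^2+v^2$ to both products. By (\ref{uni}) and (\ref{y1}) we obtain $\pm(S^{2d-1}-1)Y_1\les C\,D_z\rho$. This proves (\ref{claim}).

(a) By (\ref{claim}), $D_z(t\rho+p)-p_{2d}$ is nonnegative. It vanishes at $z$, so its Hessian at $z$ is positive semidefinite. As $2d\geq4$, the Hessian of $p_{2d}(Y)$ vanishes at $z$. Hence $\nabla^2(t\rho+p)(z)\succeq0$ for every unit vector $z$.

(b) We have
\[D_z\bigl((1+t)\rho+p\bigr)=\bigl[tD_z\rho+D_zp-p_{2d}\bigr]+\bigl[D_z\rho-\omega_d\bigr]+(\rho+p)(0,Y).\]
The three terms are SOS by (\ref{claim}), by (\ref{Drho}) and by hypothesis, respectively. Now apply Lemma \ref{lem-dual}.
\end{proof}

\subsection{The Gaussian case}
We need two estimates. The first is Blekherman's bound on the width of the SOS cone \cite{B1}. Since our inner product differs from his, we include a proof.

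\begin{lemma}\label{lem-width}
$\E\max_{p\in\widehat\Sigma}\langle G_{2d},p\rangle\leq C\,n^{3d/2}$.
\end{lemma}
\begin{proof}
Let $M$ be the symmetrization of $\Gamma_{2d}$, viewed as an $n^d\times n^d$ matrix. It is an average of matrices with independent standard normal entries, so $\E\Vert M\Vert\leq2n^{d/2}$. For $q\in\F_d$ one has $\langle G_{2d},q^2\rangle\leq\Vert M\Vert\langle q,q\rangle$.

Let $\xi$ be standard Gaussian in $\R^n$. The Hermite component of degree $d$ of $q(\xi)$ has second moment $d!\,\langle q,q\rangle$, so $\langle q,q\rangle\leq\E\,q(\xi)^2$. If $p\in\widehat\Sigma$ and $\rho+p=\sum_iq_i^2$, it follows that
\[\sum_i\langle q_i,q_i\rangle\leq\E(\rho+p)(\xi)=\E\rho(\xi)\leq(n+2d)^d.\]
Hence $\langle G_{2d},p\rangle\leq(n+2d)^d\Vert M\Vert-\langle G_{2d},\rho\rangle$, and the last term has mean zero.
\end{proof}

Thus the natural scale of $\widehat\Sigma$ is that of $n^{-d/2}G_{2d}$. The second estimate says that $\nu$ is small at this scale. Put
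\[\eta:=\Bigl(\frac{\log n}{n}\Bigr)^{1/4}.\]

\begin{lemma}\label{lem-gauss}
$\E\,\nu(G_{2d})\leq C\,\eta\,n^{d/2}$.
\end{lemma}
\begin{proof}
We first show that
\begin{equation}\label{fixedz}
\E\Vert G_k\Vert_\Sigma\leq C\,\eta\,n^{d/2},\qquad0\leq k\leq2d-1.
\end{equation}
For $k\leq2d-2$, (\ref{flat}) and (F1) give the better bound $n^{(d-1)/2}$. For $k=2d-1$ they only give $n^{d/2}$. Instead we apply the Cauchy--Schwarz inequality and then permute tensor factors, as Hopkins, Shi and Steurer \cite{HSS} did for cubic forms.

Let $m=n^{d-1}$ and $V=X^{\otimes(d-1)}$. Then $G_{2d-1}=\sum_{\alpha=1}^mV_\alpha q_\alpha$ with $q_\alpha=X^TA_\alpha V$, where the $n\times m$ matrices $A_\alpha$ have independent standard normal entries. Since $\E\,q_\alpha^2=\rho$,
\[\sum_\alpha q_\alpha^2=m\rho+(X\otimes V)^TZ\,(V\otimes X),\qquad
Z:=\sum_\alpha\bigl(A_\alpha\otimes A_\alpha^T-\E\,A_\alpha\otimes A_\alpha^T\bigr).\]
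By (\ref{flat}), $\sum_\alpha q_\alpha^2\les\tau\rho$ with $\tau:=m+\Vert Z\Vert$. Hence
\[\pm2G_{2d-1}\les\tau^{1/2}\Vert V\Vert^2+\tau^{-1/2}\sum_\alpha q_\alpha^2\les\tau^{1/2}\bigl(\Vert X\Vert^{2d-2}+\rho\bigr),\]
that is, $\Vert G_{2d-1}\Vert_\Sigma\leq\frac12\tau^{1/2}$.

Let $(B_\alpha)$ be an independent copy of $(A_\alpha)$. By convexity,
\[\E\Vert Z\Vert\leq\E\Bigl\Vert\sum_\alpha(A_\alpha\otimes A_\alpha^T-B_\alpha\otimes B_\alpha^T)\Bigr\Vert .\]
Replacing $(A_\alpha,B_\alpha)$ by $(A_\alpha+B_\alpha,A_\alpha-B_\alpha)/\sqrt2$ preserves the law and turns each summand into $A_\alpha\otimes B_\alpha^T+B_\alpha\otimes A_\alpha^T$. So $\E\Vert Z\Vert\leq2\,\E\Vert W\Vert$ with $W:=\sum_\alpha A_\alpha\otimes B_\alpha^T$. Given $(B_\alpha)$, the matrix $W$ is Gaussian, and
\[\E_A\,WW^T=m\,I_n\otimes\sum_\alpha B_\alpha^TB_\alpha,\qquad
\E_A\,W^TW=n\,I_m\otimes\sum_\alpha B_\alpha B_\alpha^T .\]
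Stacking the $B_\alpha$ vertically or horizontally gives matrices of size $nm\times m$ and $n\times m^2$. By (F1),
\[\E\Bigl\Vert\sum_\alpha B_\alpha^TB_\alpha\Bigr\Vert^{1/2}\leq2\sqrt{nm},\qquad
\E\Bigl\Vert\sum_\alpha B_\alpha B_\alpha^T\Bigr\Vert^{1/2}\leq2m .\]
Then (F2) gives $\E\Vert W\Vert\leq Cm\sqrt{n\log n}=C\eta^2n^d$. So $\E\,\tau^{1/2}\leq C\eta n^{d/2}$, and (\ref{fixedz}) follows.

Now let $1\leq j\leq2d$. The form $\partial_z^jG_{2d}$ is a sum of at most $(2d)!$ terms, each obtained by contracting $j$ indices of $\Gamma_{2d}$ with $z$. By symmetry it suffices to bound the expected maximum, over unit vectors $z_1,\ldots,z_j$, of
\[\phi_{z_1,\ldots,z_j}:=\bigl\Vert\langle\Gamma_{2d},\,z_1\otimes\cdots\otimes z_j\otimes X^{\otimes(2d-j)}\rangle\bigr\Vert_\Sigma .\]
Each $\phi_{z_1,\ldots,z_j}$ has the law of $\Vert G_{2d-j}\Vert_\Sigma$ and, by (\ref{flat}), is a $1$-Lipschitz function of $\Gamma_{2d}$. It is a seminorm in each $z_i$. So we lose at most a factor $2^j$ by restricting the $z_i$ to a $\frac12$-net of the sphere, which can be chosen with at most $5^n$ points. By (F1) and (\ref{fixedz}), the expected maximum is at most $C(\eta n^{d/2}+\sqrt n)\leq C\eta n^{d/2}$.
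\end{proof}

\begin{remark}\label{rem-sub}
{\rm Both lemmas bound the expectation of a convex function of $G_{2d}$. They remain true if $G_{2d}$ is replaced by its orthogonal projection on a subspace, because this projection is a conditional expectation of $G_{2d}$.}
\end{remark}

\section{The size of the cones in many variables}

\subsection{The Jensen cone}

\begin{theorem}\label{th-main}
For every $d\geq2$ there is a constant $C$ such that for all $n\geq3$,
\[1-C\Bigl(\frac{\log n}{n}\Bigr)^{1/8}\ \leq\ \frac{\vr(\cJ)}{\vr(\Sigma)}\ \leq\ 1 .\]
\end{theorem}
\begin{proof}
The upper bound holds because $\cJ\subseteq\Sigma$. For the lower bound, let $\delta>0$ and $B:=\{p\in\cE:\nu(p)\leq\delta\}$. By Lemmas \ref{lem-width} and \ref{lem-gauss} and Remark \ref{rem-sub}, (F3) applies in $\cE$ to $K=\widehat\Sigma$ with $w=Cn^{3d/2}$ and $a=C\eta n^{d/2}$. Take $R^2=w\delta/a$. Then $\widehat\Sigma$ is covered by at most
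\[\exp(2c\,aw/\delta)\leq\exp(CN\eta/\delta)\]
translates of $B$. So the function $\psi(u):=\vol(\widehat\Sigma\cap(u+B))^{1/N}$ satisfies
\[\psi(u_0)\geq e^{-C\eta/\delta}\,\vr(\Sigma)\qquad\mbox{for some }u_0\in\cE .\]

By the Brunn--Minkowski inequality, $\psi$ is concave on the convex set $\widehat\Sigma-B$. It is also $O(n)$-invariant. The average of the orbit of $u_0$ is an invariant element of $\cE$, hence zero. So $0$ lies in the convex hull of this orbit, and $\psi(0)\geq\psi(u_0)$.

Finally, Theorem \ref{th-crit}(b) gives $\widehat\Sigma\cap B\subseteq(1+C_0\delta)\,\widehat\cJ$. Therefore
\[\vr(\cJ)\geq\frac{\psi(0)}{1+C_0\delta}\geq\frac{e^{-C\eta/\delta}}{1+C_0\delta}\,\vr(\Sigma),\]
and we choose $\delta=\eta^{1/2}$.
\end{proof}

\begin{remark}
{\rm Setting $X_n=1$ identifies $\Sigma$ with the cone of SOS polynomials of degree at most $2d$ in $n-1$ variables. By Lemma \ref{lem-dual} it preserves the Jensen property. So the same estimate holds for the SOS polynomials with the Jensen property among all SOS polynomials.}
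\end{remark}

\subsection{The SOS-convex cone}
An SOS-convex form is SOS with room to spare. To measure this we evaluate its Hessian at a point and in a direction that both depend on $X$.

\begin{theorem}\label{th-sosconvex}
Let $\kappa_d:=\frac12\bigl(\frac{2d}{2d-1}\bigr)^d$, so that $\kappa_d\leq\kappa_2=\frac89$. For $F=\cE$ and for $F=\cH_{2d}$,
\[\limsup_{n\to\infty}\Bigl(\frac{\vol(\widehat\cS\cap F)}{\vol(\widehat\Sigma\cap F)}\Bigr)^{1/\dim F}\leq\kappa_d .\]
In particular $\limsup_{n\to\infty}\vr(\cS)/\vr(\cJ)\leq\kappa_d$.
\end{theorem}
\begin{proof}
For $a,b\in\R$ and $f\in\F_{2d}$ let
\[T_{a,b}f:=\int f\bigl(aX+b\Vert X\Vert\,\xi\bigr)\,d\sigma(\xi).\]
Odd powers of $\Vert X\Vert$ cancel, so $T_{a,b}f\in\F_{2d}$. With $t:=(2d-1)^{-1/2}$ put
\[a(\epsilon)=1+\epsilon,\quad b(\epsilon)=t-(d-1)t\epsilon,\quad
\Phi:=\frac1{2d(2d-1)}\,\frac{d^2}{d\epsilon^2}\Big|_{\epsilon=0}T_{a(\epsilon),b(\epsilon)} .\]

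We claim that $\Phi(\cS)\subseteq\Sigma$. Up to a positive factor, $\Phi f$ is the integral of $v^T\nabla^2f(x)\,v$ at
\[x=X+t\Vert X\Vert\xi,\qquad v=X-(d-1)t\Vert X\Vert\xi .\]
If $f\in\cS$, the integrand is a sum of squares of polynomials in $(x,v)$. For fixed $\xi$, each square has the form $(\alpha+\Vert X\Vert\beta)^2$ with $\alpha,\beta\in\R[X]$, and it becomes $(\alpha-\Vert X\Vert\beta)^2$ when $\xi$ is replaced by $-\xi$. The average of the two is $\alpha^2+\Vert X\Vert^2\beta^2$, which is SOS. As $\Sigma$ is a closed convex cone, the claim follows.

The map $\Phi$ commutes with $O(n)$, so it acts by a scalar $\lambda_j$ on the $j$-th summand of (\ref{harm}). To find it, take $f=\Vert X\Vert^{2j}\,{\rm Re}(X_1+iX_2)^{2d-2j}$, which equals $1$ at $e=(1,0,\ldots,0)$. Then
\[(T_{a,b}f)(e)=\int(a^2+b^2+2ab\,\xi_1)^j\,{\rm Re}(a+b\xi_1+ib\xi_2)^{2d-2j}\,d\sigma(\xi).\]
All moments of positive order of $(\xi_1,\xi_2)$ tend to $0$ as $n\to\infty$. So this polynomial in $(a,b)$ tends coefficientwise to $(a^2+b^2)^ja^{2d-2j}$. Since
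\[a(\epsilon)^2+b(\epsilon)^2=\frac{2d}{2d-1}\Bigl(1+\epsilon+\frac d2\epsilon^2\Bigr),\]
we obtain
\[\lim_{n\to\infty}\lambda_j=\Bigl(\frac{2d}{2d-1}\Bigr)^j\,\frac{(2d-j)(2d-j-1)+dj}{2d(2d-1)}>0 .\]
In particular $\lambda_0\to1$ and $\lambda_d\to\kappa_d$.

As $\dim\cH_{2d}/N\to1$, in both cases $|\det\Phi|_F|^{1/\dim F}\to1$. If $p\in\widehat\cS\cap F$, then $\Phi(\rho+p)=\lambda_d\rho+\Phi p$ is SOS. Hence, for large $n$,
\[\Phi(\widehat\cS\cap F)\subseteq\lambda_d\,(\widehat\Sigma\cap F).\]
Taking volumes gives the first assertion. The second follows from Theorem \ref{th-main}.
\end{proof}

\subsection{A typical sum of squares}
A statement on volume radii allows a loss of $e^{o(N)}$ in volume, and so it does not describe a random element of the base. The next result does.

\begin{theorem}\label{th-typical}
Let $f=\rho+p$, where either $d=2$ and $p$ is uniformly distributed in $\widehat\Sigma$, or $d\geq2$ and $p$ is uniformly distributed in $\widehat\Sigma\cap\cH_{2d}$. Fix $0\leq\epsilon<1/8$. Then with probability tending to $1$ as $n\to\infty$:

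{\rm (a)} $f$ is convex.

{\rm (b)} $f+n^{-1/5}\rho$ has the Jensen property.

{\rm (c)} $f+\epsilon\rho$ is not SOS-convex.
\end{theorem}
\begin{proof}
Let $F$ be $\cE$ or $\cH_{2d}$, according to the case. If (c) fails then $p\in(1+\epsilon)(\widehat\cS\cap F)$. By Theorem \ref{th-sosconvex}, this has probability at most $((1+\epsilon)\kappa_d+o(1))^{\dim F}$, which tends to $0$.

For (a) and (b) it suffices to prove
\begin{equation}\label{Enu}
\E\,\nu(p)\leq C\,\eta\,(\log n)^{C}.
\end{equation}
Indeed, Markov's inequality then gives $C_0\nu(p)\leq n^{-1/5}$ with probability tending to $1$, and Theorem \ref{th-crit} applies.

Let $h$ be the orthogonal projection of $p$ on $\cH_{2d}$, and let $r=\dim\cH_{2d}$. The law of $h$ is log-concave and $O(n)$-invariant. By irreducibility it is centered, with covariance $s^2I$ for some $s>0$. Its support $K$ lies in the projection of $\widehat\Sigma$. So Urysohn's inequality, Lemma \ref{lem-width} and Remark \ref{rem-sub} give
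\[\vol(K)^{1/r}\leq C\,n^{3d/2}/r\leq C\,n^{-d/2}.\]
The density of $h/s$ has integral $1$ over $K/s$. The first part of (F4) therefore gives $s\leq Cn^{-d/2}\sqrt{\log n}$. By the second part and Lemma \ref{lem-gauss},
\[\E\,\nu(h)\leq C\,s\,(\log n)^C\eta\,n^{d/2}\leq C\eta(\log n)^C .\]
This proves (\ref{Enu}) when $p=h$.

In the remaining case $d=2$ and $p=h+q$, where $q=\Vert X\Vert^2\,X^TAX$ with $A$ symmetric and traceless. Leibniz's rule and (\ref{flat}) give $\nu(q)\leq C\Vert A\Vert$. So it is enough to show that
\begin{equation}\label{EA}
\E\Vert A\Vert_F^2\leq C/n .
\end{equation}
Fix a symmetric traceless matrix $B$, and let $\mu(t):=\int f(e^{tB}x)\,d\sigma(x)$, so that $\mu(0)=1$. As $e^{tB}\in SL_n(\R)$, the substitution $g\mapsto g(e^{tB}X)$ has determinant $1$ on $\F_4$. It maps $\Sigma$ onto itself. Hence the volume of
\[\Bigl\{g\in\Sigma:\int g(e^{tB}x)\,d\sigma(x)\leq1\Bigr\}\]
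does not depend on $t$. Integrating along the rays of $\Sigma$ shows that this volume is a constant multiple of $\E\,\mu(t)^{-(N+1)}$. Differentiating twice at $t=0$, we get
\begin{equation}\label{ibp}
(N+2)\,\E\,\mu'(0)^2=\E\,\mu''(0).
\end{equation}
Now $\mu$ is linear in $f$, and $\E f=\rho$ by invariance. So
\[\E\,\mu''(0)=8\int\bigl((x^TBx)^2+\Vert Bx\Vert^2\bigr)\,d\sigma\leq\frac{16}n\Vert B\Vert_F^2 .\]
On the other hand, Gaussian integration by parts and $\tr\,B=0$ give
\[\mu'(0)=\int\langle\nabla f(x),Bx\rangle\,d\sigma=(n+4)\int f(x)\,x^TBx\,d\sigma=\frac{2(n+4)}{n(n+2)}\,\tr(AB).\]
Thus (\ref{ibp}) yields $\E\,(\tr\,AB)^2\leq4n\Vert B\Vert_F^2/N$. Summing over an orthonormal basis of the symmetric traceless matrices gives $\E\Vert A\Vert_F^2\leq4n^3/N$, which proves (\ref{EA}).
\end{proof}

So for quartic forms in many variables, almost no convex form is SOS \cite{B2}, whereas almost every SOS form is convex.

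\section{A fixed number of variables}\label{sec-fixed}

Theorem \ref{th-sosconvex} separates $\cS$ from $\cJ$ only for large $n$. For arbitrary $n\geq1$ we use the following strict version of \cite[Lemma 8]{HN}. For the remainders of $\rho$ it is due to Cartis and Zhu \cite[Theor. 3.1]{CZ}. Let $\mathcal W:=\F_2\oplus\cdots\oplus\F_{2d}$.

\begin{lemma}\label{lem-int}
Let $g=g_2+\cdots+g_{2d}\in\mathcal W$ be SOS-convex, with $g_2$ and $g_{2d}$ positive definite. Then $g$ is in the interior of the cone of SOS elements of $\mathcal W$.
\end{lemma}
\begin{proof}
Otherwise there is a linear functional $\Lambda\neq0$ on $\mathcal W$ that is nonnegative on SOS elements and has $\Lambda(g)\leq0$. For $A\in\R^{n\times n}$ put $\varphi(A):=\Lambda(g(AX))$. Its second derivative in a direction $B$ is $\Lambda\bigl((BX)^T\nabla^2g(AX)\,BX\bigr)\geq0$. So $\varphi$ is a convex polynomial. It vanishes at $0$ with its gradient, so $\varphi\geq0$.

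As $\varphi(I)\leq0$, the polynomial $\varphi$ vanishes on the segment $[0,I]$ and hence on the line $\R I$. Then $0\leq\varphi(A+tI)\leq\frac12\varphi(2A)$, so $\varphi(A+tI)$ does not depend on $t$. Differentiate in $t$, separate the homogeneous parts in $A$, and take $A=uv^T$. This gives
\[\Lambda\bigl(\langle v,X\rangle^{k-1}\langle\nabla g_k(u),X\rangle\bigr)=0\qquad\forall\,u,v\in\R^n,\quad2\leq k\leq2d .\]
If $g_k$ is positive definite, the vectors $\nabla g_k(u)$ span $\R^n$, because $\langle u,\nabla g_k(u)\rangle>0$ for $u\neq0$. Hence $\Lambda$ vanishes on $\F_2$ and on $\F_{2d}$.

The bilinear form $(q,q')\mapsto\Lambda(qq')$ is positive semidefinite on $\F_1\oplus\cdots\oplus\F_d$. If $\Lambda$ vanishes on $\F_{2k}$, then $\F_k$ lies in its kernel, and so $\Lambda$ vanishes on $\F_{k+1},\ldots,\F_{k+d}$. Using this for $k=1,\ldots,d-1$ in turn covers all degrees below $2d$. So $\Lambda=0$, a contradiction.
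\end{proof}

\begin{theorem}\label{th-fixed}
Let $d\geq2$, and let $\mathcal V$ be $\R[X]_{2d}$ or $\F_{2d}$.

{\rm (a)} Let $f\in\mathcal V$ be SOS-convex and interior to the cone of convex elements of $\mathcal V$. Then all elements of $\mathcal V$ near $f$ have the Jensen property.

{\rm (b)} The Jensen property is equivalent to SOS-convexity in $\R[X]_{2d}$ if and only if $n=1$ or $(n,2d)=(2,4)$. It is so in $\F_{2d}$ if and only if $n\leq2$ or $(n,2d)=(3,4)$.
\end{theorem}
\begin{proof}
If $\mathcal V=\R[X]_{2d}$, let $f_0=(1+\Vert X\Vert^2)^d$ and let $\Omega$ be the unit sphere of $\R\times\R^n$. If $\mathcal V=\F_{2d}$, let $f_0=\rho$ and let $\Omega$ be the part of that sphere in $\{0\}\times\R^n$. In both cases $f_0$ is SOS-convex and interior to the convex cone.

(a) For $g\in\mathcal V$ let $\tilde g(X_0,X)=X_0^{2d}g(X/X_0)$. For $w=(w_0,w')\in\Omega$, let $R_wg\in\mathcal W$ be $\tilde g(w_0,w'+X)$ with its terms of degree at most $1$ removed. If $w_0\neq0$, then
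\[R_wg=w_0^{2d}\,(D_zg)(z+X/w_0),\qquad z=w'/w_0 .\]
If $g$ is a form, then $R_wg=(D_{w'}g)(w'+X)$. These formulas and continuity in $w$ show that $R_w$ preserves convexity and SOS-convexity. By Lemma \ref{lem-dual}, they also show that $g$ has the Jensen property as soon as $R_wg$ is SOS for all $w\in\Omega$.

Choose $\epsilon>0$ with $f-\epsilon f_0$ convex. Then $R_w(f-\epsilon f_0)$ is a convex element of $\mathcal W$, hence nonnegative, and so are its parts of degree $2$ and $2d$. The corresponding parts of $R_wf_0$ are positive definite. So Lemma \ref{lem-int} applies to $R_wf$ for every $w\in\Omega$. As $\Omega$ is compact, all $R_wg$ are SOS when $g$ is close to $f$.

(b) By \cite[Theor. 5.1 and 5.2]{AP} and \cite{ABP}, the listed cases are exactly those in which every convex element of $\mathcal V$ is SOS-convex. In these cases the three properties coincide. In any other case, take a convex $f_1\in\mathcal V$ that is not SOS-convex, and let $f_t=(1-t)f_0+tf_1$. There is a largest $t\in[0,1)$ for which $f_t$ is SOS-convex, and (a) applies to this $f_t$. For $t'$ slightly larger, $f_{t'}$ has the Jensen property and is not SOS-convex.
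\end{proof}

\section{Conclusion}
For a form, SOS-convexity is sufficient for Jensen's inequality (\ref{jensen}), and being SOS is necessary. In many variables it is the necessary condition that gives the correct volume radius. The relaxation of \cite{L} is therefore exact on a class of convex data of which the SOS-convex forms are an exponentially small part.

Three points are left open. We do not know whether the term $n^{-1/5}\rho$ can be removed from Theorem \ref{th-typical}(b). For $d\geq3$ we have proved that theorem only on the harmonic section, because the argument for (\ref{EA}) does not control the intermediate summands of (\ref{harm}). Finally, we do not claim that $\kappa_d$ is optimal, and the exact asymptotics of $\vr(\cS)/\vr(\Sigma)$ remain to be found.

\end{document}
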